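\documentclass[aps]{revtex4}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal phase response curves for stochastic synchronization of weakly noisy oscillators by sparse Poisson impulses: a sharp transition to type-0 resetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We optimize the phase response curve (PRC) of identical uncoupled phase oscillators that receive common Poisson impulses and weak independent white noise of intensity $\kappa$. The objective is the stationary asynchrony, that is, one minus the mean squared order parameter. At any fixed Poisson rate, every smooth type-1 PRC leaves an asynchrony of order at least $\kappa^{1/2}$, whatever its Lyapunov exponent. In the joint limit of sparse impulses and weak noise, we find the best scaling exponent among all measurable PRCs of fixed squared amplitude $B$. For impulses of a single intensity it equals $1/2$ up to $B=1/96$, and then rises continuously to $1$ at $B\approx0.0313$. Above $1/96$, the limiting optimal PRC is unique up to translations and is of type 0. If the intensities may be distributed, we obtain the sharp constant in the same limit, and the optimal response is all-or-none.
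\end{abstract}


\maketitle

\section{Introduction}

Oscillators that never interact can fall into step when they are exposed to one random signal. The effect is observed in neurons~\cite{Mainen,Galan} and is generic for limit cycles under weak Gaussian or Poisson driving~\cite{Teramae,Goldobin,Nakao05}. For impulsive driving it is governed by the phase response curve (PRC) $G(\theta)$, the shift caused by an impulse that arrives at phase $\theta$~\cite{Winfree}.

The usual figure of merit is the Lyapunov exponent, which is $\Lambda=\lambda\int_0^1\ln|1+G'|\,d\theta$ for sparse impulses of rate $\lambda$. Abouzeid and Ermentrout~\cite{Abouzeid} optimized its Gaussian counterpart and found a nearly sinusoidal PRC. Hata, Arai, Gal\'an, and Nakao~\cite{Hata} treated impulses of finite strength. They solved the Euler-Lagrange equation numerically, with constraints on amplitude and smoothness, and obtained a family of curves leading from a sinusoid to a sawtooth. In Winfree's classification their synchronizing curves are of type 1, while type-0 curves arose as the optimal desynchronizers. They left general distributions of the impulse intensity open.

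The Lyapunov exponent, however, describes only infinitesimal differences between exact copies. It equals $-\infty$ whenever $G'=-1$ on an interval, which can happen at arbitrarily small amplitude. Real oscillators also receive independent noise, and what one observes is a stationary degree of synchrony. For a given PRC, the stationary distribution of the phase difference has been studied in Refs.~\cite{Nakao07,Marella,Arai}. Its power-law tail, and the resulting anomalous scaling of its moments, are those of a random multiplicative process with weak additive noise~\cite{Kesten,Pikovsky,Nakao98}. For weak Gaussian driving the tail is an inverse square~\cite{Teramae,Goldobin}, so the loss of synchrony is proportional to the square root of the independent noise intensity.

How much synchrony can a PRC of given amplitude maintain, and which curve does best? Here we answer this for weak independent noise. We first show that no fixed smooth type-1 PRC improves on the square-root law, at any Poisson rate. We then optimize over all measurable PRCs of fixed squared amplitude $B$, in the joint limit of sparse impulses and weak noise. For impulses of a single intensity, the exponent $1/2$ can be improved if and only if $B>1/96$. Above this threshold we find the best exponent and prove that optimal curves converge to an explicit type-0 PRC. For distributed intensities we find the best constant as well.

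That topology obstructs moment stability is known for stochastic flows of diffeomorphisms~\cite{Li,Elworthy}, and our first result rests on the same idea. The main difficulty lies in the optimization. The competing PRCs may be discontinuous and may depend on the noise level, so the dynamics cannot be linearized. We obtain a lower bound that is uniform over all of them, and combine it with compactness from difference quotients in the spirit of Ref.~\cite{BBM}.

Section II introduces the model and the square-root bound. Section III solves the optimization problem, and Sec.~IV discusses the results and their limits. The longer proofs are collected in the Appendix.

\section{Synchronization of noisy oscillators by common impulses}

\subsection{Poisson-driven noisy oscillators}

We add independent phase noise to the model of Refs.~\cite{Nakao05,Hata}:
\begin{equation}
\dot\theta_i=\omega+\sum_n G(\theta_i,c_n)\,\delta(t-t_n)+\sqrt{\kappa}\,\dot W_i,\qquad i=1,2.
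\label{model}
\end{equation}
The phases lie in $\T=\mathbb{R}/\mathbb{Z}$ and $\omega>0$. The times $t_n$ form a Poisson process of rate $\lambda$, the intensities $c_n$ have a common law, and $W_1,W_2$ are Wiener processes. All these are independent. An impulse of intensity $c$ applies the phase map
\[
f_c(\theta)=\theta+G(\theta,c)
\]
to both oscillators. Unless stated otherwise, $G$ is only assumed to be measurable, with values in $\T$. We write $\langle\cdot\rangle$ for the average over $c$ and $\|x\|$ for the distance from $x$ to the nearest integer. The dimensionless parameters are
\[
\eps=\sqrt{\kappa/\lambda},\qquad \eta=\lambda/\omega ,
\]
and we assume $0<\eps\le 1/(2\pi)$ throughout.

The noise is nondegenerate, so there is a unique stationary law. As the impulses are Poissonian, it is also the law just before an impulse. In the stationary state, let $(\vartheta,Y)$ denote $(\theta_1,\theta_2-\theta_1)$ just after an impulse. Let $(\Theta,X)$ and $(\vartheta',Y')$ denote the same pair just before and just after the next one. Then, modulo $1$,
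\begin{align}
\Theta&=\vartheta+\omega T+\zeta_1, & X&=Y+\zeta,\nonumber\\
\vartheta'&=f_c(\Theta), & Y'&=f_c(\Theta+X)-f_c(\Theta),
\label{step}
\end{align}
where $T$ is the waiting time, $\zeta_i$ is the noise accumulated by oscillator $i$, and $\zeta=\zeta_2-\zeta_1$. The pairs $(\vartheta',Y')$ and $(\vartheta,Y)$ have the same law. We represent $X,Y,Y'$ in $[-1/2,1/2)$.

\subsection{Asynchrony and amplitude}

Our objective is the stationary asynchrony
\begin{equation}
A=\E\,[1-\cos2\pi X].
\end{equation}
For $N$ oscillators, the order parameter $N^{-1}\sum_je^{2\pi i\theta_j}$ has mean squared modulus $1-(1-1/N)A$. The square-root law in $\kappa$ corresponds to $A\propto\eps$.

A constant added to $G$ shifts all phases equally, so we define the squared amplitude of a PRC by
\begin{equation}
b[G]=\min_{a\in\T}\int_0^1\|G(\theta)-a\|^2d\theta .
\end{equation}
For a centered PRC this is the constraint of Ref.~\cite{Hata}. Averaging over $a$ shows that $b\le1/12$, which is the value for the sawtooth $G=-\theta$. The functional $b$ is continuous in the $L^2$ distance. By a \emph{translate} of $G$ we mean $G(\theta+\theta_0)+a$.

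A continuous PRC is of \emph{type} $d$ if its phase map has topological degree $d$~\cite{Winfree}. In particular, a type-0 PRC is continuous as a map into $\T$ and decreases by one over a cycle.

The following facts hold at every Poisson rate (Appendix A).

\begin{lemma}\label{basic}
(a) The variable $\xi=\zeta/\eps$ is independent of $(\vartheta,Y)$ and has density $e^{-|\xi|}/2$.

(b) The conditional law of $\Theta$ given $X$ dominates $\beta\,d\theta$, where $\beta=\operatorname{erfc}\sqrt\eta$.

(c) $8\,\E X^2\le A\le2\pi^2\E X^2$, $\ \E Y^2\le A/4$, and $\eps^2\le A/16$.
\end{lemma}

Since $\beta\to1$ as $\eta\to0$, part (b) replaces the customary approximation that sparse impulses arrive at uniformly distributed phases.

\subsection{Square-root bound for type-1 resetting}

\begin{theorem}\label{floor}
Fix $\eta>0$, a law of intensities, and phase maps $f_c$ of class $C^2$ whose first two derivatives are bounded uniformly in $c$. If $\langle|\deg f_c|\rangle\ge1$, there is a constant $C_0>0$ such that
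\[
A\ge C_0\,\eps\qquad\text{for all }\eps\le 1/(2\pi).
\]
\end{theorem}

The proof is in Appendix B. The theorem applies to every smooth type-1 PRC, including those with $\Lambda=-\infty$. It also applies to the balanced excitatory and inhibitory impulses of Ref.~\cite{Hata}, for smooth PRCs of any strength. There $G(\theta,-c)=-G(\theta,c)$, and hence $\deg f_c+\deg f_{-c}=2$.

\section{Optimal phase response curves}

\subsection{Reduction to a variational problem}

For $p\ge1$ define
\begin{equation}
I_p[G]=\int_0^1|1+G'(\theta)|^p\,d\theta ,
\end{equation}
with $I_p=\infty$ if the phase map has no absolutely continuous version. These functionals take the place of $\Lambda$. For regular PRCs they give an elementary upper bound.

\begin{proposition}\label{upper}
Let all $f_c$ be Lipschitz with constant $K$, let $1\le q\le2$, and suppose that $\gamma=\langle I_q\rangle+(1-\beta)K^q<1$. Then $A\le4\pi^2\eps^q/(1-\gamma^{1/q})^q$. If $q=2$, then $A\le4\pi^2\eps^2/(1-\gamma)$.
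\end{proposition}

\begin{proof}
Jensen's inequality gives $\int\|f(\theta+x)-f(\theta)\|^qd\theta\le I_q|x|^q$. Split the conditional law of $\Theta$ into $\beta\,d\theta$ and a remainder of mass $1-\beta$. This gives $\E|Y|^q\le\gamma\,\E|X|^q$. Since $|X|\le|Y+\zeta|$, we also have
\[
(\E|X|^q)^{1/q}\le(\E|Y|^q)^{1/q}+\sqrt2\,\eps,\qquad \E X^2\le\E Y^2+2\eps^2 .
\]
Both claims follow from $A\le2\pi^2\E X^2\le2\pi^2\E|X|^q$.
\end{proof}

The converse needs no regularity, and is the main step. We regard $G(\cdot,c)$, with $c$ random, as a random element of the space of measurable maps $\T\to\T$ with the $L^2$ distance.

\begin{proposition}\label{lower}
Consider a sequence of systems (\ref{model}), with arbitrary intensity laws and PRCs, such that $\eps_j\to0$ and $\eta_j\to0$. Suppose that $A_j=o(\eps_j^p)$ for some $1<p<2$. Then the laws of the PRCs are tight, and every limit law satisfies
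\[
\langle I_p\rangle\le1 .
\]
If moreover $A_j/\eps_j^2\to L<\infty$, every limit law satisfies $\langle I_2\rangle\le1-4\pi^2/L$.
\end{proposition}

The proof is in Appendix C. Thus independent noise itself enforces regularity, and no smoothness constraint has to be imposed.

\subsection{Euler-Lagrange equation}

We minimize the action $I_p[G]+\mu\,b[G]$ among type-0 PRCs, for $p>1$ and $\mu>0$. Write $v=1+G'$ and $\sigma(v)=p|v|^{p-1}\operatorname{sgn}v$. The Euler-Lagrange equation $\sigma(v)'=2\mu G$ has the first integral
\begin{equation}
H(v)+\mu G^2=Q,\qquad H(v)=\sigma(v)-(p-1)|v|^p .
\end{equation}
We use it to construct a solution, and then prove that the solution is the global minimizer.

Since $H'(v)=p(p-1)|v|^{p-2}(1-v)$, the function $H$ is an increasing bijection of $(-\infty,1)$ onto itself. For $\mu\ge0$ and $Q<1$ put $v(g)=H^{-1}(Q-\mu\|g\|^2)$, and choose $Q$ so that
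\begin{equation}
\int_{-1/2}^{1/2}\frac{dg}{1-v(g)}=1 .
\label{period}
\end{equation}
The integral is continuous and strictly increasing in $Q$. It tends to $0$ as $Q\to-\infty$, and it diverges as $Q\to1$ because $1-H(v)$ vanishes quadratically at $v=1$. Hence $Q$ is unique and depends continuously on $\mu$. The solution of
\begin{equation}
G'=v(G)-1,\qquad G(0)=0,
\label{ode}
\end{equation}
is odd and decreasing, with $G(\pm1/2)=\mp1/2$. It is therefore a $C^1$ PRC of type 0.

\begin{proposition}\label{var}
For $\mu>0$, the solution of Eq.~(\ref{ode}) and its translates are the only minimizers of $I_p+\mu b$ among type-0 PRCs. Its squared amplitude takes every value in $(0,1/12)$ exactly once, and decreases with $\mu$.
\end{proposition}

\begin{proof}
The tangent to $|z|^p$ at $v$ gives $|z|^p\ge H(v)+\sigma(v)(z-1)$, with equality only at $z=v$. For any absolutely continuous type-0 PRC $\tilde G$, it follows that
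\[
|1+\tilde G'|^p+\mu\|\tilde G\|^2\ \ge\ Q+\sigma(v(\tilde G))\,\tilde G' .
\]
As $\tilde G$ winds once backwards around $\T$, the right side integrates to $Q-\int_\T\sigma(v(g))\,dg$. This does not depend on $\tilde G$. Equality holds exactly when $\tilde G'=v(\tilde G)-1$ almost everywhere, that is, for the horizontal shifts of $G$. Taking $\tilde G=G-a$ shows that $b[G]=\int\|G\|^2d\theta$. Centering an arbitrary competitor now proves the first claim.

The quantity $\int\|G\|^2d\theta=\int_{-1/2}^{1/2}g^2dg/(1-v(g))$ is continuous in $\mu$ and equals $1/12$ at $\mu=0$. It tends to $0$ as $\mu\to\infty$, because $b[G]\le b[\tilde G]+I_p[\tilde G]/\mu$ and Lipschitz type-0 PRCs can have arbitrarily small amplitude. Finally, different multipliers give different curves, and adding their two strict minimality inequalities shows that $b$ is strictly decreasing in $\mu$.
\end{proof}

Denote the solution of squared amplitude $B$ by $G_{p,B}$, and put $m_p(B)=I_p[G_{p,B}]$. Up to translation, $G_{p,B}$ is the unique minimizer of $I_p$ among type-0 PRCs with $b\le B$. The function $m_p$ has a supporting line of slope $-\mu<0$ at each point, so it is convex, continuous and strictly decreasing.

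For $p=2$ and $\mu=k^2$ the solution is elementary. For $|\theta|\le1/2$,
\begin{equation}
G_{2,B}(\theta)=-\frac{\sinh k\theta}{2\sinh(k/2)},\qquad
B=\frac{\sinh k-k}{8k\sinh^2(k/2)},\qquad
m_2(B)+k^2B=\frac k2\coth\frac k2-1 .
\label{sinh}
\end{equation}
This curve tends to the sawtooth as $B\to1/12$. Let $B_2$ be defined by $m_2(B_2)=1$; numerically $B_2\approx0.0313$, with $k\approx7.95$. The behavior as $p\to1$ is given by the next lemma (Appendix D).

\begin{lemma}\label{threshold}
For $0<B<1/12$, the function $p\mapsto m_p(B)^{1/p}$ is continuous and strictly increasing, and
\[
\lim_{p\downarrow1}m_p(B)^{1/p}=2\left[1-(12B)^{1/3}\right].
\]
\end{lemma}

The limit is smaller than $1$ exactly when $B>1/96$. We may therefore define
\begin{equation}
\alpha(B)=
\begin{cases}
1, & 0<B\le1/96,\\
\text{the root $p\in(1,2)$ of } m_p(B)=1, & 1/96<B<B_2,\\
2, & B_2\le B<1/12 .
\end{cases}
\end{equation}
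On the middle interval $\alpha$ is strictly increasing. It takes every value $p\in(1,2)$, since $m_p(1/96)>1>m_p(B_2)$. Hence $\alpha$ is continuous.

\subsection{Sparse Poisson impulses}

In the two theorems below, $B$ is fixed and $(\eps,\eta)\to(0,0)$, with no restriction on the relative speed. The competing PRCs may depend on $\eps$ and $\eta$.

\subsubsection{Impulses of a single intensity}

Let $A_{\rm single}(B)$ be the infimum of $A$ over all measurable PRCs $G(\theta)$ with $b[G]=B$.

\begin{theorem}\label{main}
For every $0<B<1/12$,
\begin{equation}
\lim_{\eps,\eta\to0}\frac{\ln A_{\rm single}(B)}{\ln\eps}=\alpha(B).
\end{equation}
More precisely:

(i) If $B\le1/96$, the sinusoid $G=-\sqrt{2B}\sin2\pi\theta$ attains this exponent.

(ii) If $1/96<B\le B_2$, the type-0 curve $G_{\alpha(B),B}$ attains it. Every sequence of PRCs of squared amplitude $B$ that attains it converges to this curve in $L^2$, up to translations.

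(iii) If $B>B_2$, then $A_{\rm single}(B)/\eps^2\to4\pi^2/(1-m_2(B))$, and the curve (\ref{sinh}) attains this constant. Every sequence of squared amplitude $B$ that attains the constant converges to that curve in $L^2$, up to translations.
\end{theorem}

\begin{proof}
\emph{Lower bounds and uniqueness.} Suppose that $A_j=o(\eps_j^p)$ along a sequence, with $1<p<2$. By Proposition~\ref{lower} the PRCs are relatively compact, and each limit $G$ has $b[G]=B$ and $I_p[G]\le1$. Its phase map satisfies
\[
|\deg f|=\Big|\int_0^1f'\,d\theta\Big|\le I_p[G]^{1/p}\le1 .
\]
A nonzero degree would force $f'\equiv1$ or $f'\equiv-1$, and then $B$ would be $0$ or $1/12$. So $G$ is of type 0, and $m_p(B)\le1$. By Lemma~\ref{threshold}, $p\le\alpha(B)$. Together with $A\ge16\eps^2$, this shows that no exponent larger than $\alpha(B)$ is possible.

In case (ii), a sequence attaining the exponent satisfies the hypothesis for every $1<p<\alpha=\alpha(B)$. Each limit thus has $I_\alpha\le1=m_\alpha(B)$, and is a translate of $G_{\alpha,B}$. In case (iii), if $A_j/\eps_j^2\to L<\infty$, each limit has
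\[
m_2(B)\le I_2[G]\le1-4\pi^2/L .
\]
This gives the lower bound on $L$, and identifies $G$ when the bound is attained.

\emph{Upper bounds for $B>1/96$.} The curve $G_{\alpha,B}$ is Lipschitz and has $I_\alpha\le1$. Its $|f'|$ is not constant, so $I_q<1$ for $1\le q<\alpha$. Proposition~\ref{upper} gives $A=O(\eps^q)$ once $\eta$ is small enough. In case (iii) it applies with $q=2$ and gives the constant.

\emph{Upper bound for $B\le1/96$.} Here $s=\sqrt{2B}<0.15$. For the sinusoid, $\int\|G-a\|^2d\theta=B+a^2$ if $|a|\le1/2-s$, while $\|G-a\|>0.2$ for the remaining $a\in\T$. Thus $b[G]=B$. Also $0<f'<2$.

Fix $0<q<1$ and let $\phi(x)=[x(1-x)]^q$ on $[0,1]$, extended periodically. For $0<x<1$, the increment $\Delta(\theta)=f(\theta+x)-f(\theta)$ lies in $(0,1)$, has mean $x$, and is not constant. By strict concavity, $\int\phi(\Delta)\,d\theta/\phi(x)<1$. This ratio is continuous in $x$ and tends to $\int(f')^qd\theta<1$ at both ends, so it is at most some $\gamma<1$. Moreover, $\phi(\Delta)\le4\phi(x)$ and $\phi(Y+\zeta)\le\phi(Y)+|\zeta|^q$. Lemma~\ref{basic} now gives
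\[
\E\phi(X)\le[\gamma+4(1-\beta)]\,\E\phi(X)+\eps^q .
\]
Since $X^2\le\phi(X)$, we get $A=O(\eps^q)$ for small $\eta$. Let $q\uparrow1$.
\end{proof}

\subsubsection{Impulses with distributed intensities}

Let $A_{\rm dist}(B)$ be the infimum of $A$ over all intensity laws and all measurable families $G(\theta,c)$ with $\langle b\rangle=B$. Define $k_*$ by
\begin{equation}
k_*\coth(k_*/2)=4,\qquad k_*\approx3.830,
\end{equation}
and let $B_*\approx0.0568$ be the corresponding squared amplitude in Eq.~(\ref{sinh}).

\begin{theorem}\label{dist}
For every $0<B<1/12$,
\begin{equation}
\lim_{\eps,\eta\to0}\frac{A_{\rm dist}(B)}{\eps^2}=
\begin{cases}
4\pi^2/(k_*^2B), & B\le B_*,\\
4\pi^2/(1-m_2(B)), & B\ge B_* .
\end{cases}
\label{const}
\end{equation}
For $B\le B_*$, the constant is attained when a fraction $B/B_*$ of the impulses act by $G_{2,B_*}$ and the others have a constant PRC. For $B\ge B_*$, it is attained when all impulses act by $G_{2,B}$. Along any admissible sequence attaining it, the law of the PRC, taken modulo translations, converges to the law just described.
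\end{theorem}

\begin{proof}
Put $k=k_*$ if $B\le B_*$. Otherwise let $k<k_*$ correspond to $B$ in Eq.~(\ref{sinh}). In both cases $s=(k/2)\coth(k/2)-1\le1$, with equality only for $k=k_*$. We claim that every PRC with finite $I_2$ satisfies
\begin{equation}
I_2[G]+k^2\,b[G]\ge s .
\label{sob}
\end{equation}
For type 0 this is Proposition~\ref{var}, with equality only for translates of the curve (\ref{sinh}). For every other type $I_2\ge1$, and equality requires $k=k_*$ and $b=0$.

Suppose that $A_j/\eps_j^2\to L<\infty$. Average Eq.~(\ref{sob}) over a limit law and apply Proposition~\ref{lower}:
\[
4\pi^2/L\le1-\langle I_2\rangle\le1-s+k^2B .
\]
The right side is $k_*^2B$ or $1-m_2(B)$, respectively. If equality holds, the limit law is carried by the equality cases of Eq.~(\ref{sob}), and $\langle b\rangle=B$ fixes their weights. Conversely, Proposition~\ref{upper} with $q=2$ shows that these laws attain Eq.~(\ref{const}).
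\end{proof}

The same answer holds if an atomless intensity law is prescribed and only $G(\theta,c)$ is optimized, since any fraction of the impulses can then be selected. In terms of the input power $D=\lambda B$, the optimum for $B\le B_*$ reads
\begin{equation}
A\simeq\frac{4\pi^2}{k_*^2}\,\frac{\kappa}{D}\approx2.69\,\frac{\kappa}{D}.
\end{equation}
Complete resetting by the sawtooth gives $A\simeq(\pi^2/3)\kappa/D\approx3.29\,\kappa/D$ at the same power.

\section{Discussion}

We have optimized the PRC for the synchrony that survives weak independent noise, and found a transition controlled by the degree of the phase map. A type-1 map must cover the whole circle. Any contraction is then offset by stretching elsewhere, so the mean size of an infinitesimal phase difference at a uniformly distributed phase cannot decrease. A type-0 map can fold the circle onto an arc. It covers that arc at least twice, and so it contracts on average only if the arc is shorter than half a cycle. Moving all phases into half a cycle costs a squared amplitude of $1/96$.

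The sawtooth of Ref.~\cite{Hata} is thus recovered at maximal amplitude, but under the present criterion it is approached through type-0 curves. For a given power, the optimum stops short of it at $B_*$. Theorem~\ref{dist} also supports the suggestion of Ref.~\cite{Hata} that a few strong synapses may matter: at small mean amplitude, the optimal response puts the whole budget into rare, strong resetting events.

The mechanism does not need a finely designed PRC. For a circular limit cycle with radial isochrons, displaced by $c$ radii, $2\pi f(\theta)=\arg(e^{2\pi i\theta}+c)$~\cite{Winfree}. For $0<c<1$ this map is of type 1, and Theorem~\ref{floor} applies. For $c>1$ it is of type 0, with $I_1=(2/\pi)\arcsin(1/c)<1$ and $I_2=1/[2(c^2-1)]$. By Proposition~\ref{upper}, sufficiently sparse impulses beat the square-root law for every $c>1$, and give $A=O(\kappa)$ when $c^2>3/2$. Type-0 resetting has been measured, for example, in the human circadian clock~\cite{Czeisler}.

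Several questions remain. For a single intensity and $B\le B_2$ we obtained the exponent but not the prefactor, and for $B\le1/96$ the exponent does not single out a shape. Theorems~\ref{main} and~\ref{dist} keep $B$ fixed and concern sparse impulses, so the thresholds may move at finite rate. All results are for the phase model (\ref{model}), which neglects the relaxation of the orbit between impulses.

\section*{APPENDIX}
\setcounter{subsection}{0}

We prove, in this order, Lemma~\ref{basic}, Theorem~\ref{floor}, Proposition~\ref{lower}, and Lemma~\ref{threshold}.

\subsection{Phases at the arrival of an impulse}

The variable $\tau=\lambda T$ is exponential with mean one. Given $\tau$, the variable $\xi$ is centered Gaussian with variance $2\tau$. Both are independent of $(\vartheta,Y)$. For $\operatorname{Re}s\ge0$,
\[
\int_0^\infty e^{-s\tau}\,\frac{e^{-\tau-\xi^2/4\tau}}{\sqrt{4\pi\tau}}\,d\tau=\frac{e^{-|\xi|\sqrt{1+s}}}{2\sqrt{1+s}} .
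\]
Setting $s=0$ proves (a), and it follows that
\begin{equation}
\E[e^{-s\tau}\mid\xi]=(1+s)^{-1/2}\,e^{-|\xi|(\sqrt{1+s}-1)} .
\label{laplace}
\end{equation}

For (b), write $\Theta=\vartheta-\zeta/2+U$ with $U=\tau/\eta+(\zeta_1+\zeta_2)/2$. Given $\tau$, the last term is Gaussian with variance $\eps^2\tau/2$ and independent of $\xi$. Hence $\E[e^{iuU}\mid\xi]$ is given by Eq.~(\ref{laplace}) at $s=-iu/\eta+\eps^2u^2/4$. The exponential factor is the Laplace transform of an inverse Gaussian law, so it is itself a characteristic function in $u$. For the other factor,
\[
1+s=(1-ia_+u)(1+ia_-u),\qquad a_+-a_-=1/\eta,\quad a_+a_-=\eps^2/4,\quad a_\pm>0 .
\]
The conditional law of $U$ is therefore a convolution, one factor of which is the law of $a_+\Gamma$, where $\Gamma$ has the decreasing density $g(t)=e^{-t}/\sqrt{\pi t}$. Modulo $1$, the density of $a_+\Gamma$ at $y\in(0,1)$ is
\[
\sum_{n\ge0}\frac1{a_+}\,g\Big(\frac{y+n}{a_+}\Big)\ge\int_{1/a_+}^\infty g\,dt\ge\int_\eta^\infty g\,dt=\beta .
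\]
Convolution preserves this bound. It holds given $(\vartheta,Y,\xi)$, and hence given $X$.

For (c), the first pair of inequalities follows from $8x^2\le1-\cos2\pi x\le2\pi^2x^2$ for $|x|\le1/2$. By (a),
\[
\E\cos2\pi Y=(1+4\pi^2\eps^2)(1-A).
\]
The left side is at most $1$, so $A\ge2\pi^2\eps^2\ge16\eps^2$. If $A\le1$, the identity gives $\E[1-\cos2\pi Y]\le A$, and so $\E Y^2\le A/8$. If $A>1$, then $\E Y^2\le1/4\le A/4$. \qed

\subsection{The square-root bound}

If $|f_c'|\equiv1$ for almost every $c$, the impulses are isometries, the uniform law is stationary, and $A=1$. We exclude this case. We may also assume that $A\le\eps$. Constants $C$ below do not depend on $\eps$.

Put $\Theta_0=\vartheta+\omega T$ and define an operator on $C(\T)$ by
\[
(\mathcal T\psi)(\vartheta)=\E\big[\,|f_c'(\Theta_0)|\,\psi(f_c(\Theta_0))\mid\vartheta\,\big].
\]
Modulo $1$, $\omega T$ has the density $\rho(u)=\eta e^{-\eta u}/(1-e^{-\eta})$ on $[0,1)$, which has bounded variation. Thus $\mathcal T$ maps bounded sets to uniformly Lipschitz ones, and is compact. For $\psi\ge0$ we have $\int|f'|\,\psi(f)\ge|\deg f|\int\psi$, so that
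\[
\int\mathcal T\psi\ge\int\psi,\qquad \mathcal T\psi\ge(\inf\rho)\int\psi .
\]
By the Krein-Rutman theorem~\cite{Krein}, a compact operator on $C(\T)$ that maps nonzero nonnegative functions to strictly positive ones has a strictly positive eigenfunction. Hence $\mathcal T\psi=r\psi$ for some Lipschitz $\psi>0$, and integration gives $r\ge1$.

Set $V=\psi(\vartheta)|Y|$, $V'=\psi(\vartheta')|Y'|$, $M=|f_c'(\Theta_0)|\,\psi(f_c(\Theta_0))$, and $S=|Y|+|\zeta_1|+|\zeta_2|$. Then
\begin{equation}
\big|\,V'-M\,|Y+\zeta|\,\big|\le CS^2 .
\label{taylor}
\end{equation}
For $S$ below a small constant this is Taylor's formula applied to Eq.~(\ref{step}). For larger $S$ it holds because both terms are $O(S)$. By Lemma~\ref{basic}(c), $\E S^2\le CA$.

Given $(\vartheta,Y,\tau,c)$, the mean of $|Y+\zeta|$ is $|Y|+\eps\chi(|Y|/\eps,\tau)$. Here $\chi(z,\tau)=2\,\E(\sqrt{2\tau}\,\mathcal N-z)_+$, with $\mathcal N$ standard Gaussian, is positive, decreasing in $z$, and increasing in $\tau$. Since $\E V'=\E V$, Eq.~(\ref{taylor}) gives
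\begin{equation}
(r-1)\,\E V+\eps\,\E\big[M\chi(|Y|/\eps,\tau)\big]\le CA .
\label{balance}
\end{equation}
As $\tau$ runs through $[1,1+\eta]$, the phase $\Theta_0$ sweeps the circle once. Therefore $\E[M\chi(K,\tau)\mid\vartheta,Y]\ge\chi(K,1)\,\eta e^{-1-\eta}\int\psi$ for every $K>0$, and
\[
\Pr(|Y|\le K\eps)\le C_K\,A/\eps .
\]
It remains to find $K$, independent of $\eps$, for which the left side is at least $1/2$. By Markov's inequality it suffices to show that $\E\sqrt{V}\le C\sqrt\eps$.

If $r>1$, this follows from Eq.~(\ref{balance}) and $A\le\eps$. Suppose that $r=1$. The function $|f_c'(\theta)|\,\psi(f_c(\theta))$ is not almost everywhere constant in $(\theta,c)$. Otherwise $\psi=\mathcal T\psi$ would equal the same constant, and we would have $|f_c'|\equiv1$. Since $\rho>0$, the strict Jensen inequality gives $\E[\sqrt M\mid\vartheta]<\sqrt{\psi(\vartheta)}$ for every $\vartheta$. Both sides are continuous, so their ratio is at most some $\gamma<1$. By Eq.~(\ref{taylor}), $\sqrt{V'}\le\sqrt{M|Y|}+C\sqrt{|\zeta|}+CS$. Taking expectations,
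\[
(1-\gamma)\,\E\sqrt V\le C(\sqrt\eps+\sqrt A)\le 2C\sqrt\eps .
\]
This proves Theorem~\ref{floor}. \qed

\subsection{A lower bound for arbitrary PRCs}

For $1\le p\le2$ define
\[
w_p(x)=\Big\langle\int_0^1\|f_c(\theta+x)-f_c(\theta)\|^pd\theta\Big\rangle^{1/p},\qquad
\Omega_p(t)=\max_{|x|\le t}w_p(x).
\]
The function $w_p$ is even, periodic and continuous, and vanishes at $0$. By Minkowski's inequality it is subadditive. Put $J_p=\E\,w_p(X)^p$. We need three estimates:
\begin{equation}
\beta J_p\le\E|Y|^p,\qquad \E|Y|^p\le\E|X|^p+A,\qquad \Omega_p(\eps)\le4J_p^{1/p}.
\label{three}
\end{equation}
The first is Lemma~\ref{basic}(b). For the second, note that $\|z\|^p\ge|z|^p-2z^2$ for all real $z$. Take $z=Y+\zeta$, and use $\E|Y+\zeta|^p\ge\E|Y|^p$ together with $2(\E Y^2+2\eps^2)\le A$. For the third, let $|s|\le\eps$. By Lemma~\ref{basic}(a), the density of $X+s$ on $\T$ is at most $e$ times that of $X$. Now take $L^p$ norms in $w_p(s)\le w_p(X+s)+w_p(X)$.

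The next lemma says that mean expansion at a single scale already limits synchrony, whatever the PRC does at finer scales.

\begin{lemma}\label{key}
Let $1\le p\le2$, $0<\delta\le1$, $0<t\le1/2$, and $\beta\ge1-\delta/4$. If $\Omega_p(t)\ge(1+2\delta)t$, then
\[
A\ge\delta^3t^2\eps^p/512 .
\]
\end{lemma}

\begin{proof}
Choose $t'\in(0,t]$ with $w_p(t')\ge(1+2\delta)t$, and $h\in(0,t)$ with $\Omega_p(h)=\delta t$. For $0<x\le h$, divide $t'$ by $x$ with remainder. Subadditivity gives
\[
(1+2\delta)t\le(t/x)\,w_p(x)+\delta t,
\]
that is, $w_p(x)\ge(1+\delta)x$. For $|x|>h$ we have $|x|^p\le h^{p-2}x^2$. With Eq.~(\ref{three}), these two bounds yield
\[
\beta J_p\le\E|X|^p+A\le\frac{J_p}{1+\delta}+2h^{p-2}A .
\]
Since $\beta-1/(1+\delta)\ge\delta/4$, we obtain
\[
A\ge\frac\delta8\,h^{2-p}J_p\ge\frac\delta8\,h^{2-p}\Big(\frac{\Omega_p(\eps)}4\Big)^p .
\]
If $h\ge\eps$, subadditivity gives $\Omega_p(\eps)\ge\delta t\eps/(2h)$. Then $A\ge(\delta/8)(\delta t/8)^2h^{2-2p}\eps^p$, and $h^{2-2p}\ge1$. If $h<\eps$, then Eq.~(\ref{three}) with $p=2$ gives
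\[
\delta t\le\Omega_p(\eps)\le\Omega_2(\eps)\le4(\E Y^2/\beta)^{1/2}\le4(A/3)^{1/2},
\]
which is stronger than the claim.
\end{proof}

We also need a semicontinuity property of individual maps. If $f_j\to f$ in $L^2$, $0\ne x_j\to0$, and $1<q\le2$, then the PRC $G$ of $f$ satisfies
\begin{equation}
I_q[G]\le\liminf_j\,|x_j|^{-q}\int_0^1\|f_j(\theta+x_j)-f_j(\theta)\|^qd\theta .
\label{lsc}
\end{equation}
Indeed, call the right side $\ell^q$, and suppose it is finite. The functions $w_q$ of the single maps $f_j$ converge uniformly to that of $f$. Applying subadditivity at $\lfloor t/|x_j|\rfloor\,|x_j|\to t$ shows that $w_q(t)\le\ell t$ for $f$ and all $t>0$. Thus the difference quotients of $e^{2\pi if}$ are bounded in $L^q$ by $2\pi\ell$. As $q>1$, this function has a weak derivative obeying the same bound, which is Eq.~(\ref{lsc}).

\begin{proof}[Proof of Proposition~\ref{lower}]
Since $A_j=o(\eps_j^p)$ and $\beta_j\to1$, Lemma~\ref{key} implies
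\begin{equation}
\limsup_j\Omega_p^{(j)}(t)\le t\qquad(0<t\le1/2).
\label{modulus}
\end{equation}
Each $\Omega_p^{(j)}$ is nondecreasing and vanishes continuously at $0$, so $\sup_j\Omega_p^{(j)}(t)\to0$ as $t\to0$. Let $F=e^{2\pi if_c}$, and let $F_t$ be its moving average over a window of length $t$. Then $\langle\int|F-F_t|\,d\theta\rangle\le2\pi\Omega_p(t)$. The function $F_t$ is bounded by $1$ and is $(2/t)$-Lipschitz, so it lies in a compact set depending only on $t$. This proves tightness in $L^1$, which for bounded functions is equivalent to tightness in $L^2$.

Pass to a subsequence along which the laws converge. By Eq.~(\ref{modulus}), the limit law has $w_p(t)\le t$. Equation~(\ref{lsc}) for a constant sequence, and Fatou's lemma, give $\langle I_p\rangle\le1$.

Now suppose that $A_j/\eps_j^2\to L$. By Lemma~\ref{basic}(c), $X_j/\eps_j$ and $Y_j/\eps_j$ are bounded in $L^2$. Along a further subsequence they converge in law to $Z$ and $Z'$. The probability that $X_j\ne Y_j+\zeta_j$ as real numbers tends to zero, so $Z$ has the law of $Z'+\xi$ with independent summands. In particular, $Z\ne0$ almost surely, and
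\[
\E Z^2=\E Z'^2+2 .
\]
By Skorokhod's theorem, realize the random PRCs and independent copies of $X_j/\eps_j$ so that both converge almost surely. For $1<q<2$, use uniform integrability, then Eq.~(\ref{three}), then Eq.~(\ref{lsc}) with Fatou's lemma:
\[
\E|Z'|^q=\lim_j\eps_j^{-q}\,\E|Y_j|^q\ge\liminf_j\beta_j\,\eps_j^{-q}J_q^{(j)}\ge\langle I_q\rangle\,\E|Z|^q .
\]
Letting $q\uparrow2$ gives $\E Z'^2\ge\langle I_2\rangle\E Z^2$, that is, $\langle I_2\rangle\le1-2/\E Z^2$. Finally, $L\ge2\pi^2\E Z^2$ by Fatou's lemma.
\end{proof}

\subsection{The threshold amplitude}

Write $n_p=m_p(B)^{1/p}$, and let $f_p$ be the phase map of $G_{p,B}$. Minimality gives $n_q\le\|f_p'\|_{L^q}$ for every $q>1$. Since $|f_p'|$ is bounded and not constant, this shows that $n_q<n_p$ for $q<p$, and that $n$ is continuous from the right.

For continuity from the left, let $q\uparrow p$ and put $n=\lim n_q$. For each $1<r<p$, eventually $\|f_q'\|_{L^r}\le n$. Hence a subsequence of the $f_q$ converges uniformly. The limit $f$ has degree $0$ and squared amplitude $B$, and satisfies $\|f'\|_{L^r}\le n$ for all $r<p$. Therefore $n_p\le n$.

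It remains to compute the limit as $p\downarrow1$. Put $\ell_0=1-(12B)^{1/3}$. A continuous map of degree $0$ has a periodic real lift. If the range of this lift has length $\ell$, then $\int|f'|\,d\theta\ge2\ell$. If $\ell<1$, then $\|G(\theta)-a\|$ is at least the distance from $\theta+a$ to the range, so that
\[
b[G]\ge2\int_0^{(1-\ell)/2}y^2dy=\frac{(1-\ell)^3}{12}.
\]
Thus $b[G]\le B$ implies $\ell\ge\ell_0$, and $n_p\ge2\ell_0$ for every $p>1$.

Conversely, let $\ell_0<\ell<1$. On $[-1/2,1/2]$, set $f(\theta)=\theta$ for $|\theta|\le\ell/2$ and $f(\theta)=(\ell/2)\operatorname{sgn}\theta$ elsewhere. This map has $\int\|G\|^2d\theta=(1-\ell)^3/12<B$. Replace its jump at $\theta=1/2$ by a linear descent from $\ell/2$ to $-\ell/2$ over a short interval. If the interval is short enough, the result is a Lipschitz map of degree $0$ with $b\le B$ and $\int|f'|\,d\theta=2\ell$. Hence $\lim_{p\downarrow1}n_p\le2\ell$, and letting $\ell\downarrow\ell_0$ proves Lemma~\ref{threshold}. \qed

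\begin{thebibliography}{99}

\bibitem{Mainen} Z. F. Mainen and T. J. Sejnowski, Science {\bf 268}, 1503 (1995).

\bibitem{Galan} R. F. Gal\'an, N. Fourcaud-Trocm\'e, G. B. Ermentrout, and N. N. Urban, J. Neurosci. {\bf 26}, 3646 (2006).

\bibitem{Teramae} J. Teramae and D. Tanaka, Phys. Rev. Lett. {\bf 93}, 204103 (2004).

\bibitem{Goldobin} D. S. Goldobin and A. S. Pikovsky, Physica A {\bf 351}, 126 (2005); Phys. Rev. E {\bf 71}, 045201(R) (2005).

\bibitem{Nakao05} H. Nakao, K. Arai, K. Nagai, Y. Tsubo, and Y. Kuramoto, Phys. Rev. E {\bf 72}, 026220 (2005).

\bibitem{Winfree} A. T. Winfree, {\it The Geometry of Biological Time} (Springer, New York, 2001).

\bibitem{Abouzeid} A. Abouzeid and G. B. Ermentrout, Phys. Rev. E {\bf 80}, 011911 (2009).

\bibitem{Hata} S. Hata, K. Arai, R. F. Gal\'an, and H. Nakao, Phys. Rev. E {\bf 84}, 016229 (2011); arXiv:1106.3425.

\bibitem{Nakao07} H. Nakao, K. Arai, and Y. Kawamura, Phys. Rev. Lett. {\bf 98}, 184101 (2007).

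\bibitem{Marella} S. Marella and G. B. Ermentrout, Phys. Rev. E {\bf 77}, 041918 (2008).

\bibitem{Arai} K. Arai and H. Nakao, Phys. Rev. E {\bf 78}, 066220 (2008).

\bibitem{Kesten} H. Kesten, Acta Math. {\bf 131}, 207 (1973).

\bibitem{Pikovsky} A. S. Pikovsky, Phys. Lett. A {\bf 165}, 33 (1992).

\bibitem{Nakao98} H. Nakao, Phys. Rev. E {\bf 58}, 1591 (1998); arXiv:cond-mat/9802030.

\bibitem{Li} X.-M. Li, Probab. Theory Relat. Fields {\bf 100}, 417 (1994).

\bibitem{Elworthy} K. D. Elworthy and S. Rosenberg, Geom. Funct. Anal. {\bf 6}, 51 (1996).

\bibitem{BBM} J. Bourgain, H. Brezis, and P. Mironescu, in {\it Optimal Control and Partial Differential Equations} (IOS Press, Amsterdam, 2001), p.~439.

\bibitem{Czeisler} C. A. Czeisler {\it et al.}, Science {\bf 244}, 1328 (1989).

\bibitem{Krein} M. G. Krein and M. A. Rutman, Uspekhi Mat. Nauk {\bf 3}(1), 3 (1948).

\end{thebibliography}
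\end{document}
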